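# The cost of feedback in sequential Monte Carlo, with applications to maximum likelihood in latent variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent algorithms for latent variable models run a sequential Monte Carlo (SMC) sampler whose targets are chosen by its own particles. Existing finite-sample bounds for such samplers either grow exponentially with the number of iterations or require globally mixing Markov kernels. We determine the worst-case error when the kernels only mix within modes. After $T$ iterations with $N$ particles it is of order $\sqrt{BT(1+S)/N}$, where $1/B$ plays the role of the smallest mass of a mode and $S$ is the entropy production of the sequence of targets actually visited. The upper bound holds for every rule that chooses the targets one step ahead, and involves no dimension. The mirror descent algorithm itself attains it, through a bias that is absent for fixed targets. In maximum likelihood estimation, the decrease of the free energy controls $S$. We deduce polynomial-time guarantees for discrete models with multimodal posteriors, including one on which stochastic approximation EM needs exponential time.

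## 1 Introduction

A latent variable model (LVM) specifies a joint likelihood $p_\theta(x,y)$ for data $y$ and an unobserved variable $x\in\mathcal X$. Maximum marginal likelihood estimation (MMLE) asks for a maximiser of
$$\ell(\theta)=\log\sum_{x}p_\theta(x,y),$$
together with the posterior $\pi_\theta=p_\theta(\cdot|y)$ at that point. We are interested in discrete latent variables, such as cluster or community labels. Their posteriors often have several modes, between which a Markov chain moves very rarely.

The EM algorithm (Dempster et al., 1977) needs expectations under $\pi_\theta$. Stochastic approximation EM (SAEM) takes them from Markov chains (Delyon et al., 1999; Kuhn and Lavielle, 2004), and the methods of Kuntz et al. (2023) and Akyildiz et al. (2025) take them from interacting Langevin particles. These samples are unweighted, so they can correct the relative masses of the modes only by travelling between them.

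Crucinio (2025) applies mirror descent to the free energy of Neal and Hinton (1998) and implements it with one SMC sampler that runs alongside the optimiser. Weights can then transfer mass between modes. Related schemes appear in Carbone et al. (2023) and Cuin et al. (2025, 2026). All of them involve *feedback*: the particles determine the parameter, which determines their next target. The constants in Crucinio (2025, Proposition 3) at least double at each iteration. Cuin et al. (2026) analyse the exact recursion and leave the theory for finitely many particles open.

The SMC literature treats multimodality and feedback separately. Bounds under local mixing assume that the targets are fixed in advance (Schweizer, 2012; Paulin et al., 2019; Mathews and Schmidler, 2024; Lee and Santana-Gijzen, 2024; Han et al., 2025). Results for adaptive samplers are asymptotic in $N$ (Beskos et al., 2016), or assume global mixing and a particular rule of adaptation (Giraud and Del Moral, 2017; Marion et al., 2025). Le Fay et al. (2026) give a recent account of finite-sample bounds.

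We treat the two together, and obtain three main results.

1. For arbitrary feedback, the total variation error is at most of order $\sqrt{BT(1+S)/N}$, with Gaussian tails (Theorem 1). Here $S$ is a Kullback–Leibler divergence between two path measures, and is at most the length of the realised sequence of targets.
2. This order is attained by the mirror descent algorithm on a smooth model (Theorem 2). In that example, replaying the same targets with fresh particles gives error $O(\sqrt{T/N})$.
3. Both algorithms of Crucinio (2025) find approximate stationary points of $\ell$ in polynomial time under local mixing, and approximate maximisers under a Polyak–Łojasiewicz inequality (Theorem 3).

The proof of Theorem 1 uses the change of measure familiar from PAC-Bayesian bounds for martingales (Seldin et al., 2012), with a Markov prior on sequences as in the tracking of experts (Herbster and Warmuth, 1998). The new step is to take as prior and posterior the forward and backward path laws of annealed importance sampling (Neal, 2001). The first is predictable whatever the feedback, and under the second the sampling errors telescope. Information-theoretic costs of adaptivity are known in data analysis (Russo and Zou, 2016) and in thermodynamics (Sagawa and Ueda, 2010).

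Section 2 recalls the algorithms. Section 3 states the upper and lower bounds, Section 4 applies them to MMLE, and Section 5 discusses limitations. All proofs are in the appendices.

### Notation

The space $\mathcal X$ is finite, $\theta\in\mathbb R^{d_\theta}$, and $\|\cdot\|$ is the Euclidean norm. We write $\mu(\varphi)=\sum_x\mu(x)\varphi(x)$ and $\|\mu\|_1=\sum_x|\mu(x)|$. For positive probability distributions, Hilbert's distance is $d_H(\mu,\nu)=\max\log(\mu/\nu)-\min\log(\mu/\nu)$. It satisfies
$$e^{-d_H(\mu,\nu)}\le\frac\mu\nu\le e^{d_H(\mu,\nu)},\qquad \tfrac12\|\mu-\nu\|_1^2\le \mathrm{KL}(\mu|\nu)\le\tfrac18d_H(\mu,\nu)^2,\tag{1}$$
where the last two inequalities are Pinsker's inequality and Hoeffding's lemma. The diameter of $\varphi:\mathcal X\to\mathbb R^d$ is $\max_{x,x'}\|\varphi(x)-\varphi(x')\|$. If it is at most $G$, then $\|\mu(\varphi)-\nu(\varphi)\|\le\frac G2\|\mu-\nu\|_1$.

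Given a fixed symmetric proposal $q$, we denote by $K_\mu$ the lazy Metropolis kernel, with $K_\mu(x,x')=\frac12q(x,x')\min\{1,\mu(x')/\mu(x)\}$ for $x'\ne x$.

## 2 Mirror descent for maximum likelihood

### 2.1 Background on the algorithms

Let $U(\theta,x)=-\log p_\theta(x,y)$, and let $\nabla$ denote the gradient in $\theta$. The free energy is
$$\mathcal F(\theta,\mu)=\mu(U(\theta,\cdot))+\mu(\log\mu)=\mathrm{KL}(\mu|\pi_\theta)-\ell(\theta).$$
Mirror descent on $\mathcal F$ with step size $\gamma\in(0,1]$ pairs the gradient step $\theta_{n+1}=\theta_n-\gamma\mu_n(\nabla U(\theta_n,\cdot))$ with
$$\mu_{n+1}\propto\mu_n^{1-\gamma}\pi_{\theta_n}^{\gamma}.\tag{2}$$
Crucinio (2025) also proposes the cheaper update
$$\mu_{n+1}\propto\mu_0^{(1-\gamma)^{n+1}}\pi_{\theta_n}^{1-(1-\gamma)^{n+1}}.\tag{3}$$
The particle versions are called MD-LVM and SMCs-LVM respectively.

**Algorithm 1.** Choose $\theta_0$ and a positive $\mu_0$, and set $\eta_{-1}=\mu_{-1}=\mu_0$. For $n\ge0$:

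1. Draw $X_n^1,\dots,X_n^N$ independently from $\eta_{n-1}$.
2. With $w_n=\mu_n/\mu_{n-1}$, form the probability distribution $\mu_n^N\propto\sum_iw_n(X_n^i)\delta_{X_n^i}$.
3. Set $\eta_n=\mu_n^NM_{n+1}$, where $M_{n+1}$ is a $\mu_n$-invariant kernel determined by $n$ and $\theta_{0:n-1}$.
4. Set $\theta_{n+1}=\theta_n-\gamma\mu_n^N(\nabla U(\theta_n,\cdot))$, and define $\mu_{n+1}$ by (2) or (3).

Sampling from $\eta_n$ means resampling and then moving by $M_{n+1}$. From now on, $\theta_n$ and $\mu_n$ are the random iterates of this algorithm.

### 2.2 Assumptions on the model

**Assumption 1.** There is a convex set $\Theta\ni\theta_0$ which is preserved by each map $\theta\mapsto\theta-\gamma\nabla U(\theta,x)$, and $\ell^\star=\sup_\Theta\ell<\infty$. There are $L,G,H\ge1$ such that, on $\Theta$:

- $\nabla U(\cdot,x)$ is $L$-Lipschitz for every $x$;
- $\nabla U(\theta,\cdot)$ has diameter at most $G$;
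- $d_H(\pi_\theta,\mu_0)\le H$.

For SMCs-LVM we also assume $\|\nabla U\|\le G$.

This implies $d_H(\pi_\theta,\pi_{\theta'})\le G\|\theta-\theta'\|$. No convexity of $U$ is required.

**Remark 1.** Crucinio (2025, Proposition 2) states that exact mirror descent converges to the global maximiser when $U$ is smooth and strongly convex in $\theta$. This needs a further hypothesis. For $\mathcal X=\{-1,1\}$ and $U=(\theta-2x)^2/2+\text{const}$, the pair formed by $\theta=0$ and the uniform distribution is a fixed point. Yet $\ell(\theta)=-\theta^2/2+\log\cosh2\theta+\text{const}$ has a local minimum there.

Near such a point, sampling noise drives the algorithm away from the exact iterates. We therefore compare the particles with the random target $\mu_n$ that they have produced.

## 3 Sequential Monte Carlo with feedback

### 3.1 Setting

**Definition 1.** Let $(\mathcal G_n)_{n\ge-1}$ be a filtration with $\mathcal G_{-1}$ trivial, and define $w_n,\mu_n^N,\eta_n$ as in Algorithm 1. We speak of an *SMC sampler with feedback* if, for each $n\ge0$:

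1. the positive distribution $\mu_n$ and the $\mu_n$-invariant kernel $M_{n+1}$ are $\mathcal G_{n-1}$-measurable;
2. the particles $X_n^i$ are $\mathcal G_n$-measurable and conditionally independent given $\mathcal G_{n-1}$, and the average of their conditional laws is $\eta_{n-1}$.

This covers Algorithm 1 with any optimiser in step 4. It also allows the first resampling step to be skipped, as in Crucinio (2025). We write
$$\zeta_n=\prod_{p=0}^n\frac1N\sum_{i=1}^Nw_p(X_p^i),\qquad\zeta_{-1}=1,$$
for the usual estimate of the normalising constant of $\mu_n$ divided by its true value.

**Assumption 2.** Almost surely, $w_n(x)\le a$ and $M_{n+1}(x,x')\le B\mu_n(x')$ for all $x,x'$ and all iterations $n$ considered.

The bound on $M_{n+1}$ is an upper bound, so it does not force any movement between modes. It follows from the mixture decomposition used by Lee and Santana-Gijzen (2024), with spectral gaps in place of their log-Sobolev constants.

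**Proposition 1.** Let $\mu=\sum_j\alpha_j\nu_j$ be a positive mixture with all $\alpha_j\ge\alpha$. Suppose that each $K_{\nu_j}$ has spectral gap at least $\rho\in(0,1]$ on the support of $\nu_j$. Then $K_\mu^{2t}(x,\cdot)\le(2/\alpha)\mu$ for all $x$ and all integers $t\ge\rho^{-1}\log(1/\min\mu)$.

The components may overlap, may change from one target to the next, and need not be known.

### 3.2 Convergence properties

**Definition 2.** For a realised sequence of targets and kernels, define two probability distributions on $\mathcal X^{n+1}$ by
$$\mathbb Q_n(z_{0:n})=\mu_0(z_0)\prod_{p=1}^nM_{p+1}(z_{p-1},z_p),\qquad \mathbb P_n(z_{0:n})=\mathbb Q_n(z_{0:n})\prod_{p=1}^nw_p(z_{p-1}).\tag{4}$$
The *entropy production* is the random variable $S_n=\mathrm{KL}(\mathbb P_n|\mathbb Q_n)$.

These are the proposal and the target of annealed importance sampling along that sequence. By (1),
$$S_n\le\sum_{p=1}^n\log\max w_p\le\sum_{p=1}^nd_H(\mu_p,\mu_{p-1}).\tag{5}$$
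In particular $S_n\le n\log a$.

**Theorem 1.** Consider an SMC sampler with feedback satisfying Assumption 2. Let $T\ge1$, $S\ge0$ and $\delta\in(0,1)$, and suppose that
$$\varepsilon_N:=9\sqrt{\frac{aBT\,(S+\log(2/\delta))}{N}}\le1.\tag{6}$$
With probability at least $1-\delta$, every $n<T$ for which $\max_{p\le n}S_p\le S$ satisfies
$$\|\zeta_n\eta_n-\mu_n\|_1\le\varepsilon_N.$$
In particular $|\zeta_n-1|\le\varepsilon_N$ and $\|\eta_n-\mu_n\|_1\le2\varepsilon_N$.

The theorem requires neither continuity of the feedback nor reversibility of the kernels. Since $S=T\log a$ is always admissible, a number of particles quadratic in $T$ always suffices. The weighted estimates inherit the bound.

**Corollary 1.** Let $\varphi_n:\mathcal X\to\mathbb R^d$ be $\mathcal G_{n-1}$-measurable with diameter at most $G$. With probability at least $1-2\delta$, the conclusion of Theorem 1 holds and, for the same $n$,
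$$\|\mu_n^N(\varphi_n)-\mu_n(\varphi_n)\|\le5aG\varepsilon_N.$$

**Remark 2.** Adaptive tempering chooses $(\mu_n,M_{n+1})$ after seeing $X_n^{1:N}$. Suppose that the choice is made, by any rule, from $J$ candidates which are $\mathcal G_{n-1}$-measurable and satisfy Assumption 2. Then Theorem 1 holds with $\log(2/\delta)+T\log J$ in place of $\log(2/\delta)$; see Appendix A.1.

### 3.3 A matching lower bound

For fixed targets, a number of particles linear in $T$ is enough (Lee and Santana-Gijzen, 2024). The next result shows that feedback can require the extra factor $S$, even when it is plain gradient descent with an arbitrarily small step.

**Theorem 2.** There are universal constants $c_0,C_0>0$ with the following property. Let $\gamma\in(0,1]$, let $k,m,r\ge1$ be integers, and set
$$B=8k,\qquad T=r(2m+3),\qquad S=r\gamma^2.$$
There are an LVM and an initial pair $(\theta_0,\mu_0)$ satisfying Assumption 1 with $L,G,H\le C_0$, a choice of kernels, and a state $x_0$, such that the following hold for MD-LVM whenever $C_0BT(1+S)\le N\le\gamma e^{\gamma m/2}$.

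1. Assumption 2 holds with $a=2$. Almost surely, $S_n\le S$ for all $n<T$ and $\mu_{T-1}=\mu_0$.
2. The final estimate has bias
$$\mu_0(x_0)-\mathbb E\big[\mu_{T-1}^N(x_0)\big]\ge c_0\sqrt{BTS/N}.$$
3. If the realised targets and kernels are replayed with $N$ fresh particles, the same estimate has root mean squared error at most $C_0\sqrt{T/N}$.

For $S\ge1$, Theorem 1 is therefore sharp in $B$, $T$, $S$ and $N$ jointly. For a given model, the bias stays of order $N^{-1/2}$ up to values of $N$ that are exponential in $\gamma m$.

The construction repeats a cycle $r$ times. Resampling creates a small imbalance within a pair of states. The gradient records it, and an unstable equilibrium amplifies the record. The target then shifts towards the over-represented state, so the pair gains too much weight. The kernel erases the imbalance before the target shifts back, so the gain is kept. These gains have the same sign in every cycle.

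## 4 Consequences for maximum likelihood

Throughout this section Assumption 1 holds and
$$\gamma\le1/\Lambda,\qquad\Lambda=2(L+G^2+H).$$
The weights of Algorithm 1 are then bounded by $a=e$ (Lemma 3). We write $C$ for a quantity bounded by a universal polynomial in $1/\gamma$, $\ell^\star-\ell(\theta_0)$ and, where it appears, $1/\lambda$. It has no other dependence on $d_\theta$ or $\mathcal X$.

### 4.1 Polynomial complexity under local mixing

**Theorem 3.** Run MD-LVM or SMCs-LVM with kernels satisfying $M_{n+1}(x,\cdot)\le B\mu_n$. There is $C$ such that the following hold for all $\epsilon,\delta\in(0,1)$.

1. If $T=\lceil\epsilon^{-2}\rceil$ and $N\ge CB\epsilon^{-5}\log(2/\delta)$, then with probability at least $1-2\delta$,
$$\frac1T\sum_{n<T}\Big(\|\nabla\ell(\theta_n)\|^2+\|\eta_n-\pi_{\theta_n}\|_1^2\Big)\le C\epsilon^2.$$
2. Suppose that $\|\nabla\ell\|^2\ge\lambda(\ell^\star-\ell)$ on $\Theta$ for some $\lambda\in(0,1]$, and let $\kappa=\lambda\gamma/(24G^4)$. If $n=\lceil2\kappa^{-1}\log(1/\epsilon)\rceil$ and $N\ge CB\epsilon^{-2}\log(2/\epsilon)\log(2/\delta)$, then with probability at least $1-2\delta$,
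$$\ell^\star-\ell(\theta_n)+\|\eta_n-\pi_{\theta_n}\|_1^2\le C\epsilon^2.$$

Together with Proposition 1, this gives a running time that does not involve the time needed to move between modes. The proof uses the descent property of the algorithms to bound the entropy production. It gives $S\le C\sqrt T$ in the first case. In the second it gives $S\le C$, so the cost of feedback does not grow with the accuracy sought.

### 4.2 A variant for long runs

Algorithm 1 keeps accumulating resampling noise after the parameter has converged. This can be avoided by retaining a reference distribution while the target stays close to it, in the spirit of Geyer and Thompson (1992).

Keep a pair $(\bar\mu,\bar\eta)$, initially $(\mu_0,\mu_0)$. At iteration $n$, draw the particles from $\bar\eta$, weight them by $\mu_n/\bar\mu$ to form $\mu_n^N$, and perform step 4. If $n=0$ or $d_H(\mu_n,\bar\mu)\ge1$, replace the pair by $(\mu_n,\mu_n^NM_{n+1})$.

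**Corollary 2.** Suppose that $\ell$ is $\lambda$-strongly concave on $\Theta$, with $\lambda\le1$ and maximiser $\theta^\star\in\Theta$, and that $M_{n+1}(x,\cdot)\le B\mu_n$. Let $\xi=(B\log(2/\delta)+\log T)/N$. There is $C$ such that, if $\xi\le1/C$, then with probability at least $1-2\delta$ this variant satisfies
$$\|\theta_n-\theta^\star\|^2\le C(e^{-\kappa n}+\xi)\qquad\text{for all }n\le T.$$

### 4.3 One Metropolis step per iteration

Assumption 2 may fail if each iteration makes a single move, or if some modes are very light. A polynomial bound remains available, at the price of a factor $d_\theta$. Viewing weights as multiplication operators, let
$$R_{p,n}=w_pM_{p+1}w_{p+1}\cdots M_nw_n,\qquad\Gamma_n=\max_{p\le q\le n}\max_xR_{p,q}1(x).$$
The quantity $\Gamma_n$ measures how much the weight carried by one state can grow along the realised sequence of targets.

**Proposition 2.** Run Algorithm 1 with $M_{n+1}=K_{\mu_n}$, and assume $\|\nabla U\|\le G$. There is a universal $C_0$ with the following property. If $\Gamma\ge1$ and
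$$\varepsilon'_N:=C_0\Gamma T\sqrt{d_\theta\log(\Lambda NT/\delta)/N}\le1,$$
then with probability at least $1-\delta$, every $n<T$ with $\Gamma_n\le\Gamma$ satisfies
$$\|(\mu_n^N-\mu_n)(\nabla U(\theta_n,\cdot))\|\le2G\varepsilon'_N.$$
Moreover, if $K_{\mu_p}^t(x,\cdot)\le B\mu_p$ for all $p,x$ and $\gamma\Lambda t^2\le1$, then $\Gamma_n\le eB$ for all $n$.

Under the last condition, Lemma 3 gives the conclusions of Theorem 3 about $\theta_n$, again with polynomially many particles.

### 4.4 An example

Let $\mathcal X=\{-1,1\}^d$ with $d$ odd, and write $s=\sum_ix_i$. Consider the model
$$p(x)\propto\exp(|s|+\operatorname{sgn}s),\qquad p_\theta(y|x)=\mathcal N\big(y;\theta+\tfrac12\operatorname{sgn}s,1\big),$$
with observation $y=0$. Take $\theta_0=0$ and $\mu_0$ uniform, and let the Metropolis proposal flip one uniformly chosen coordinate.

For this model, SAEM with $N$ chains started from $\mu_0$ moves the chains by $K_{\pi_{\theta_n}}$ and sets $\theta_{n+1}=\theta_n-\gamma_nN^{-1}\sum_i\nabla U(\theta_n,X_n^i)$.

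**Proposition 3.** The function $\ell$ is strongly concave, with maximiser $\theta^\star$.

1. With $O(d^2)$ Metropolis steps per iteration, MD-LVM and SMCs-LVM reach $|\theta_n-\theta^\star|\le\epsilon$ with probability $1-\delta$ in time polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$.
2. For large $d$, SAEM has $\mathbb E|\theta_n-\theta^\star|\ge1/3$ as long as each chain has made at most $2^{d/5}$ steps. This holds for every $N$ and all deterministic step sizes $\gamma_n\in(0,1]$.

## 5 Conclusions

Under local mixing, the worst-case squared error of SMC with feedback is proportional to the number of iterations times the entropy production of the realised targets. Feedback can thus turn resampling noise into a systematic drift, but it cannot amplify that noise exponentially. For MMLE this justifies the use of a single population throughout the optimisation, where results for fixed targets would require a fresh SMC run for every gradient.

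Some limitations remain. The sharp bound needs bounded weights and excludes very light modes that trap the kernel. Proposition 2 admits such modes provided they do not grow much, and we do not claim that it is sharp. We also do not claim that the powers of $\epsilon$ in Theorem 3 are optimal. The model in Theorem 2 is designed to be bad, and we do not know how large the bias is in typical applications. Finally, the proofs use exact invariance, so they do not cover unadjusted Langevin kernels.

## A Proofs of the upper bounds

### A.1 Proof of Theorem 1

**One iteration.** Let $h_p=\zeta_p\eta_p/\mu_p$, so that $h_{-1}=1$ and $\mu_p(h_p)=\zeta_p$. By invariance,
$$P_p(z,x)=\frac{\mu_p(x)M_{p+1}(x,z)}{\mu_p(z)}$$
is a Markov kernel. From the definitions,
$$h_p(z)=\frac{\zeta_{p-1}}N\sum_{i=1}^Nw_p(X_p^i)\frac{M_{p+1}(X_p^i,z)}{\mu_p(z)}.$$
Since $\zeta_{p-1}\eta_{p-1}w_p=h_{p-1}\mu_p$, we obtain $\mathbb E[h_p(z)|\mathcal G_{p-1}]=P_ph_{p-1}(z)$.

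Put $c=2aB/N$. On $\{\zeta_{p-1}\le2\}$, the variable $h_p(z)$ is a sum of conditionally independent terms in $[0,c]$. For $Y\in[0,c]$ and $|t|c\le1$ we have $e^{tY}\le1+(t+ct^2)Y$. Hence, on that event,
$$\mathbb E\big[e^{th_p(z)}\,\big|\,\mathcal G_{p-1}\big]\le\exp\big((t+ct^2)P_ph_{p-1}(z)\big).\tag{7}$$

**A supermartingale.** Set
$$I=S+\log(2/\delta),\qquad u=\sqrt{4cTI},\qquad s=u/(4cT).$$
Then $u\le\varepsilon_N/3\le1/3$ and $I/s=u$. For $\sigma\in\{-1,1\}$ and $-1\le p<T$, define
$$s_p^\sigma=s\Big(\sigma-\frac{u(p+1)}T\Big).$$
We have $|s_p^\sigma|\le2s\le1/c$ and $s_{p-1}^\sigma-s_p^\sigma=4cs^2\ge c(s_p^\sigma)^2$. Let
$$A_n^\sigma(z_{0:n})=\sum_{p=0}^n\big[s_p^\sigma h_p(z_p)-s_{p-1}^\sigma P_ph_{p-1}(z_p)\big],$$
$$\mathcal M_n=\mathbf 1\{\zeta_p\le2\text{ for all }p<n\}\ \frac12\sum_\sigma\sum_{z_{0:n}}\mathbb Q_n(z_{0:n})\,e^{A_n^\sigma(z_{0:n})},\qquad\mathcal M_{-1}=1.$$
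The measure $\mathbb Q_n$ is $\mathcal G_{n-1}$-measurable, and its marginal on $z_{0:n-1}$ is $\mathbb Q_{n-1}$. Where the indicator equals one, (7) and $P_nh_{n-1}\ge0$ show that the exponential of the last summand of $A_n^\sigma$ has conditional mean at most one. So $\mathcal M_n$ is a non-negative supermartingale. By the maximal inequality, with probability at least $1-\delta$ we have $\mathcal M_n\le1/\delta$ for all $n<T$.

**Change of measure.** Fix an outcome in this event; the rest of the argument is deterministic. Suppose that $S_n\le S$ and that $\zeta_p\le2$ for all $p<n$. Choose $\sigma(z)\in\{-1,1\}$ with $\sigma(z)(h_n(z)-1)=|h_n(z)-1|$, and let $A(z_{0:n})=A_n^{\sigma(z_n)}(z_{0:n})$. Jensen's inequality gives
$$2/\delta\ge2\mathcal M_n\ge\mathbb Q_n(e^A)\ge\exp(\mathbb P_n(A)-S_n).$$
Thus $\mathbb P_n(A)\le I$.

Rearranging (4) gives
$$\mathbb P_n(z_{0:n})=\mu_n(z_n)\prod_{p=1}^nP_p(z_p,z_{p-1}).$$
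Under $\mathbb P_n$ and conditionally on $z_n$, the variables $P_ph_{p-1}(z_p)$ and $h_{p-1}(z_{p-1})$ therefore have the same mean for $p\ge1$. Also $P_0h_{-1}=1$. So the sum defining $A$ telescopes in expectation. Writing $r_n=\mu_n(|h_n-1|)=\|\zeta_n\eta_n-\mu_n\|_1$, we find
$$\mathbb P_n(A)=\sum_z\mu_n(z)\big[s_n^{\sigma(z)}h_n(z)-s\sigma(z)\big]\ge s(r_n-u\zeta_n).$$
Since $\zeta_n\le1+r_n$, this gives $(1-u)r_n\le u+I/s=2u$. Hence $r_n\le3u\le\varepsilon_N$, and in particular $\zeta_n\le2$.

The theorem follows by induction on $n$. Its last claims follow from $|\zeta_n-1|\le r_n$ and $\|\eta_n-\mu_n\|_1\le r_n+|\zeta_n-1|$. $\square$

For Remark 2, bound $\mathcal M_n$ by the sum of the values it would take under the $J$ candidates. This gives $\mathbb E[\mathcal M_n|\mathcal G_{n-1}]\le J\mathcal M_{n-1}$. So $\mathcal M_n\le J^T/\delta$ for all $n<T$ with probability at least $1-\delta$, and the proof applies with $I$ increased by $T\log J$.

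### A.2 Proof of Corollary 1

We use the following form of Pinelis (1994, Theorem 3.5).

**Lemma 1.** Let $Y$ be the sum of $m$ martingale differences in a Euclidean space, each of norm at most $b$. Then $\Pr(\|Y\|\ge t)\le2\exp(-t^2/(2mb^2))$.

**Lemma 2.** Let $X^1,\dots,X^N$ be independent with average law $\eta$. Let $w=\mu/\bar\mu\le a$ for positive distributions $\mu,\bar\mu$, and let $\mu^N\propto\sum_iw(X^i)\delta_{X^i}$. If $\varphi$ has diameter at most $G$, then with probability at least $1-\delta$,
$$\|\mu^N(\varphi)-\mu(\varphi)\|\le aG\Big(2\|\eta-\bar\mu\|_1+6\sqrt{\log(2/\delta)/N}\Big).$$

*Proof.* Let $\psi=(1,(\varphi-\mu(\varphi))/G)$ and $(\zeta,v)=N^{-1}\sum_i(w\psi)(X^i)$. We have $\|w\psi\|\le\sqrt2a$ and $\bar\mu(w\psi)=(1,0)$. By Lemma 1, with probability at least $1-\delta$,
$$\|(\zeta-1,v)\|\le\sqrt2a\|\eta-\bar\mu\|_1+4a\sqrt{\log(2/\delta)/N}.$$
The error equals $G\|v/\zeta\|$. Since $\|v/\zeta\|\le1$, we have $\|v/\zeta\|\le\|v\|+|\zeta-1|\le\sqrt2\|(\zeta-1,v)\|$. $\square$

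Apply Lemma 2 conditionally on $\mathcal G_{n-1}$ for each $n<T$, with $\delta/T$ in place of $\delta$. Theorem 1 gives $\|\eta_{n-1}-\mu_{n-1}\|_1\le2\varepsilon_N$. Since $\log(2T/\delta)\le T\log(2/\delta)$ and $a,B\ge1$, the second term in the bracket is at most $\varepsilon_N$. This proves the corollary. $\square$

### A.3 Proof of Proposition 1

The Dirichlet form of $K_\mu$ is
$$\mathcal E_\mu(f)=\tfrac14\sum_{x,x'}q(x,x')\min\{\mu(x),\mu(x')\}(f(x)-f(x'))^2.$$
It is concave in $\mu$, so $\mathcal E_\mu(f)\ge\rho\sum_j\alpha_j\mathrm{Var}_{\nu_j}(f)$. If $f\ge0$ and $\mu(f)=1$, then $\nu_j(f)\le1/\alpha$. Therefore
$$\mu(f^2)=\sum_j\alpha_j\mathrm{Var}_{\nu_j}(f)+\sum_j\alpha_j\nu_j(f)^2\le\mathcal E_\mu(f)/\rho+1/\alpha.$$
As $K_\mu$ is reversible with spectrum in $[0,1]$,
$$\mu((K_\mu f)^2)\le\mu(f^2)-\mathcal E_\mu(f)\le(1-\rho)\mu(f^2)+\rho/\alpha.$$
Iterating from $\mathbf 1_{\{x\}}/\mu(x)$ shows that $f_x=K_\mu^t(x,\cdot)/\mu$ satisfies $\mu(f_x^2)\le e^{-\rho t}/\mu(x)+1/\alpha\le2/\alpha$. By reversibility and Cauchy–Schwarz, $K_\mu^{2t}(x,x')/\mu(x')=\mu(f_xf_{x'})\le2/\alpha$. $\square$

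### A.4 A decomposition of the error

Let $\nu_p=N^{-1}\sum_i\delta_{X_p^i}$, and recall $R_{p,n}$ from Section 4.3. We have $\zeta_{p-1}\nu_pR_{p,n}=\zeta_p\eta_pR_{p+1,n}$ for $p<n$, and $\mu_{p-1}R_{p,n}=\mu_n$. This gives the standard identity (Del Moral, 2004)
$$\zeta_n\mu_n^N(\varphi)-\mu_n(\varphi)=\sum_{p=0}^n\zeta_{p-1}(\nu_p-\eta_{p-1})(R_{p,n}\varphi).\tag{8}$$
It holds for every realisation. For fixed targets and kernels, its terms are martingale differences. If $\|\varphi\|\le1$, we also have
$$\|\mu_n^N(\varphi)-\mu_n(\varphi)\|\le\|\zeta_n\mu_n^N(\varphi)-\mu_n(\varphi)\|+|\zeta_n-1|.\tag{9}$$

## B Proof of Theorem 2

### B.1 The model

Let $\mathcal X=\{0,\pm1,\dots,\pm k\}$, $x_0=0$ and $u=\gamma/2$. For $\sigma\in\{-1,0,1\}^k$, define
$$\mu^\sigma(0)=\tfrac12,\qquad\mu^\sigma(\pm j)=\frac{1\pm u\sigma_j}{4k}.$$
Let $\mu_0$ correspond to $\sigma=0$.

We first allow the negative log-likelihood to depend on time, in the form $-\log\mu_0(x)+V_n(\vartheta,x)$. Split time into $r$ cycles of length $2m+3$. Each cycle uses its own block $\vartheta\in\mathbb R^k$ of parameters, started at zero. Within a cycle we count time from $0$ to $2m+2$.

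Fix a smooth $\phi:\mathbb R\to[-1,1]$ which vanishes near zero and equals $\operatorname{sgn}t$ for $|t|\ge1/2$. Set
$$\begin{aligned}
V_{m-1}(\vartheta,\pm j)&=\mp\sin\vartheta_j,\\
V_n(\vartheta,x)&=\textstyle\sum_j\cos\vartheta_j\qquad(m\le n<2m,\ x\in\mathcal X),\\
V_{2m}(\vartheta,\pm j)&=-\gamma^{-1}\log(1\pm u\phi(\vartheta_j)),\\
V_{2m+1}&=-(1-\gamma)V_{2m}.
\end{aligned}$$
All other values are zero. For $n\in\{2m+1,2m+2\}$, the kernel $M_{n+1}$ redraws $x$ from $\mu_n$ conditionally on $|x|$. At other times it is the identity.

Let $D_{n,j}=\nu_n(j)-\nu_n(-j)$, where $\nu_n$ is the unweighted empirical measure. The target equals $\mu_0$ up to time $2m$. The gradient step at time $m-1$ sets $\vartheta_j=\gamma D_{m-1,j}$, which is either zero or has modulus in $[\gamma/N,1]$.

The next $m$ steps apply $t\mapsto t+\gamma\sin t$. This map preserves $(0,\pi)$ and $(-\pi,0)$, increases $|t|$ there, and multiplies $|t|$ by at least $e^{\gamma/2}$ while $|t|\le1$. Since $N\le\gamma e^{\gamma m/2}$, at time $2m$ we have
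$$\phi(\vartheta_j)=\sigma_j:=\operatorname{sgn}D_{m-1,j},\qquad\phi'(\vartheta_j)=0.$$
The block $\vartheta$ then stops moving, and (2) gives $\mu_{2m+1}=\mu^\sigma$ and $\mu_{2m+2}=\mu_0$. Each cycle ends with a law $\eta_{2m+2}$ which is symmetric under $x\mapsto-x$.

To remove the dependence on time, add a coordinate $t$ started at zero. Fix a smooth $\chi$ supported in $(-1/2,1/2)$ and equal to one near zero. Take a smooth $b$, bounded below, with $|b''|\le1$ and $b'=-\sqrt k/\gamma$ on $[0,T\sqrt k]$. With $n$ now counting global time, and each $V_n$ acting on the block of its cycle, define
$$U(\theta,x)=-\log\mu_0(x)+b(t)+\sum_{n<T}\chi(t/\sqrt k-n)V_n(\vartheta,x).$$
By induction $t_n=n\sqrt k$, so MD-LVM performs exactly the steps above.

At each $t$, at most one summand is non-zero. The functions $V_n$ which depend on $x$ have universally bounded values, gradients and Hessians. For $\sum_j\cos\vartheta_j$ these are bounded by $k$, $\sqrt k$ and $1$, and the scaling $t/\sqrt k$ compensates for this. Hence Assumption 1 holds on the whole parameter space with universal $L,G,H$. After adding a constant to $b$ we have $\sum_xe^{-U}\le1$, so $e^{-U}$ is the joint likelihood of $x$ and one value of a binary observation.

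### B.2 Entropy production

All targets are at least $1/(8k)$ at every state, and all weights are at most $2$. This gives Assumption 2.

Under $\mathbb Q_n$, the value $|z_p|$ is constant. Conditionally on it, the non-constant weights in (4) are independent, because the sign is redrawn after each of them. The two such weights in a cycle have second moments at most $1+u^2$ and $(1-u^2)^{-1}$. By Jensen's inequality,
$$S_n\le\log\mathbb Q_n\big((\mathbb P_n/\mathbb Q_n)^2\big)\le r\log\frac{1+u^2}{1-u^2}\le r\gamma^2.$$
This proves the first claim.

### B.3 The bias

Fix a cycle. Let $Z$ be the mass at $0$ of the law from which its first particles are drawn, and let $Z'=\eta_{2m+2}(0)=\mu_{2m+2}^N(0)$.

The measures $\nu_0,\dots,\nu_{2m+1}$ evolve by multinomial resampling with equal weights. We use three elementary consequences:

- each $\nu_n(x)$ is a martingale;
- for $x\ne x'$, each step multiplies the conditional mean of $\nu_n(x)\nu_n(x')$ by $1-1/N$;
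- each sampling step increases $\sum_j\mathbb ED_{n,j}^2$ by at most $1/N$, starting from zero by symmetry.

Let $Y=\sum_j\sigma_jD_{2m+1,j}\in[-1,1]$. It follows that
$$\mathbb EY^2\le\frac{k(2m+2)}N,\qquad\mathbb E[\nu_{2m+1}(0)Y]=\Big(1-\frac1N\Big)^{m+2}\Xi,$$
where $\Xi=\mathbb E\big[\nu_{m-1}(0)\sum_j|D_{m-1,j}|\big]$.

The first reweighting gives $\eta_{2m+1}(0)=\nu_{2m+1}(0)/(1+uY)$. The second gives $Z'=\nu_{2m+2}(0)/(1+Y')$, where $Y'=\nu_{2m+2}(w-1)\ge-1/3$ and $w=w_{2m+2}$. We have $w(0)=1$, $\eta_{2m+1}(w)=1$ and $|w-1|\le2u$. Hence $\mathbb E[\nu_{2m+2}(0)Y']=0$ and $\mathbb E(Y')^2\le4u^2/N$.

For $v\ge-1/2$ we have $(1+v)^{-1}\le1-v+2v^2$. Applying this twice, and using $N\ge2(m+2)$, gives
$$\mathbb EZ'\le\mathbb EZ-\frac u2\,\Xi+\frac{16u^2km}N.\tag{10}$$

It remains to bound $\Xi$ from below. Let $F_i$ be the fraction of the particles at time $m-1$ which descend from $X_0^i$. Let $A$ be the number of $i$ with $F_i>0$, and let $A_j$ count those among them with $|X_0^i|=j$.

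Going back one generation, $l\le N$ ancestral lines have on average
$$N\big(1-(1-1/N)^l\big)\le l-\frac{l(l-1)}{3N}$$
distinct parents. If $1+v_t$ is the expected number of lines after $t$ generations, Jensen's inequality gives $v_{t+1}\le v_t-v_t^2/(3N)$. Thus $v_t\le3N/(t+3)$, and $\mathbb EA\le4N/m$.

Write $q_j=\nu_{m-1}(j)+\nu_{m-1}(-j)$. Let $\mathcal E$ be the event that
$$A\le16N/m\qquad\text{and}\qquad\big|\nu_{m-1}(0)-\tfrac12\big|+\sum_j\big|q_j-\tfrac1{2k}\big|\le\tfrac18.$$
The first condition fails with probability at most $1/4$, by Markov's inequality. For $C_0$ large, so does the second, by Theorem 1 with $\delta=1/4$ and the identity $\eta_{m-1}=\nu_{m-1}$. Hence $\Pr(\mathcal E)\ge1/2$.

Let $\mathcal H$ be generated by the earlier cycles, the values $|X_0^i|$, and the resampling indices that produce generations $1,\dots,m-1$. Then $\mathcal E$ and $\nu_{m-1}(0)$ are $\mathcal H$-measurable. Given $\mathcal H$, the signs of the non-zero $X_0^i$ are independent and uniform. For $q_j>0$, the Khintchine and Cauchy–Schwarz inequalities give
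$$\mathbb E\big[|D_{m-1,j}|\,\big|\,\mathcal H\big]\ge\Big(\frac13\sum_{i:|X_0^i|=j}F_i^2\Big)^{1/2}\ge\frac{q_j}{\sqrt{3A_j}}.$$
On $\mathcal E$ we have $\nu_{m-1}(0)\ge3/8$, and at least $k/2$ indices satisfy $q_j\ge1/(4k)$. By convexity, the sum of $A_j^{-1/2}$ over those indices is at least $(k/2)^{3/2}A^{-1/2}$. Therefore
$$\Xi\ge\frac12\cdot\frac38\cdot\frac{(k/2)^{3/2}}{4\sqrt3\,k}\sqrt{\frac m{16N}}\ge\frac1{500}\sqrt{\frac{km}N}.$$

For $C_0$ large, (10) now gives $\mathbb EZ'\le\mathbb EZ-(\gamma/4000)\sqrt{km/N}$. Sum over the $r$ cycles and use $BTS\le40r^2\gamma^2km$ to obtain the second claim.

### B.4 Replaying the targets

Condition on the realised targets and kernels. All targets give $|x|$ the same law, and the sign is redrawn after each non-constant weight. By backward induction, $R_{p,n}1$ equals the first non-constant weight among $w_p,\dots,w_n$, or $1$ if there is none. So $R_{p,n}1\le2$.

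For the fresh particles and $|\varphi|\le1$, the martingale (8) has second moment at most $(4/N)\sum_{p\le n}\mathbb E\zeta_{p-1}^2$. Taking $\varphi=1$ shows by induction that $\mathbb E\zeta_n^2\le2$ when $N\ge8T$. The second moment is then at most $8T/N$, and (9) proves the third claim. $\square$

## C Proofs for Section 4

### C.1 A descent inequality

Write $g_n=\mu_n^N(\nabla U(\theta_n,\cdot))$ and $e_n=g_n-\mu_n(\nabla U(\theta_n,\cdot))$. The following lemma is deterministic, and holds for arbitrary probability distributions $\mu_n^N$.

**Lemma 3.** For either update (2) or (3), there are numbers $D_n\ge d_H(\mu_n,\pi_{\theta_n})$ and $\mathcal L_n$, with $\mathcal L_0\le\ell^\star-\ell(\theta_0)+G^2H^2$, such that the following hold with $E_n=(\|\nabla\ell(\theta_n)\|^2+D_n^2)^{1/2}$:
$$\ell^\star-\ell(\theta_n)+\tfrac\gamma8D_n^2\le\mathcal L_n\le\ell^\star-\ell(\theta_n)+\tfrac14D_n^2,\tag{11}$$
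$$\mathcal L_{n+1}\le\mathcal L_n-\frac\gamma{24G^4}E_n^2+2\gamma\|e_n\|^2,\tag{12}$$
$$d_H(\mu_{n+1},\mu_n)\le\gamma\Lambda,\qquad\sum_{p<n}d_H(\mu_{p+1},\mu_p)\le H+\sum_{p<n}(E_p+\|e_p\|).\tag{13}$$

*Proof.* The iterates stay in $\Theta$ by convexity. Let $d_n=d_H(\mu_n,\pi_{\theta_n})$. Since $\nabla\ell(\theta)=-\pi_\theta(\nabla U(\theta,\cdot))$, (1) gives
$$\|\nabla\ell(\theta_n)+g_n\|\le\|e_n\|+Gd_n/4.\tag{14}$$

*Update (2).* Let $k_n=\mathrm{KL}(\mu_n|\mu_{n+1})$. The expression
$$\mathrm{KL}(\nu|\mu_{n+1})-(1-\gamma)\mathrm{KL}(\nu|\mu_n)-\gamma\mathrm{KL}(\nu|\pi_{\theta_n})$$
does not depend on $\nu$. Comparing $\nu=\mu_n$ with $\nu=\mu_{n+1}$ gives $\mathcal F(\theta_n,\mu_{n+1})\le\mathcal F(\theta_n,\mu_n)-k_n/\gamma$.

By (1), $\mu_{n+1}(\nabla U(\theta_n,\cdot))$ is within $\|e_n\|+G\sqrt{k_n/2}$ of $g_n$. Smoothness, $\gamma L\le1/2$ and Young's inequality then give
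$$\mathcal F(\theta_{n+1},\mu_{n+1})\le\mathcal F(\theta_n,\mu_{n+1})-\tfrac\gamma4\|g_n\|^2+\gamma\|e_n\|^2+\tfrac12\gamma G^2k_n.$$
The last term is at most $k_n/\gamma$. Moreover $d_{n+1}\le(1-\gamma)d_n+\gamma G\|g_n\|$, so $d_{n+1}^2\le(1-\gamma)d_n^2+\gamma G^2\|g_n\|^2$.

Take $D_n=d_n$ and $\mathcal L_n=\ell^\star+\mathcal F(\theta_n,\mu_n)+d_n^2/(8G^2)$. Then (11) follows from (1), and
$$\mathcal L_{n+1}\le\mathcal L_n-\tfrac\gamma8\big(\|g_n\|^2+d_n^2/G^2\big)+\gamma\|e_n\|^2.$$
By (14), $E_n^2\le3G^4(\|g_n\|^2+d_n^2/G^2+\|e_n\|^2)$, which proves (12). Finally, $d_H(\mu_n,\mu_0)\le H$ by induction, so $d_H(\mu_{n+1},\mu_n)=\gamma d_n\le2\gamma H$. This gives (13).

*Update (3).* Let $\beta_n=(1-\gamma)^nH$ and $\tau_n=G\|\theta_n-\theta_{n-1}\|$, with $\tau_0=0$. Then $d_n\le\beta_n+\tau_n$. Take
$$D_n^2=2G^2(\beta_n^2+\tau_n^2),\qquad\mathcal L_n=\ell^\star-\ell(\theta_n)+\tfrac14G^2(\beta_n^2+\gamma\tau_n^2),$$
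so that (11) holds. Since $-\ell(\theta_{n+1})\le\mathcal F(\theta_{n+1},\pi_{\theta_n})$, smoothness and (14) give
$$\begin{aligned}\ell(\theta_n)-\ell(\theta_{n+1})&\le\gamma\langle\nabla\ell(\theta_n),g_n\rangle+\tfrac\gamma4\|g_n\|^2\\&\le-\tfrac\gamma2\|\nabla\ell(\theta_n)\|^2-\tfrac\gamma4\|g_n\|^2+\gamma\|e_n\|^2+\tfrac\gamma{16}D_n^2.\end{aligned}$$
The remaining part of $\mathcal L_n$ changes by at most $-\frac\gamma8D_n^2+\frac14\gamma^3G^4\|g_n\|^2$. As $\gamma G^2\le1$, adding the two bounds proves (12).

For (13), use $d_H(\mu_{n+1},\mu_n)\le\gamma\beta_n+\tau_n$ and $\tau_{n+1}=\gamma G\|g_n\|$. The first inequality follows from $\|g_n\|\le G$. The second follows from $\|g_n\|\le2G(E_n+\|e_n\|)$ and $2\gamma G^2\le1$. $\square$

### C.2 Proof of Theorem 3

In the second case put $T=1+\lceil2\kappa^{-1}\log(1/\epsilon)\rceil$. In both cases, suppose that $\|e_p\|\le\epsilon$ for all $p<n$, where $n\le T$.

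In the first case, summing (12) gives $\sum_{p<n}E_p^2\le C(1+T\epsilon^2)\le C$. By (5), (13) and Cauchy–Schwarz, $\max_{p\le n}S_p\le C/\epsilon$.

In the second case, (11) gives $E_p^2\ge\lambda\mathcal L_p$. Hence (12) implies
$$\mathcal L_p\le C(e^{-\kappa p}+\epsilon^2)\qquad(p\le n).\tag{15}$$
Since $\mathcal L_{p+1}\ge0$, (12) also gives $E_p^2\le C(e^{-\kappa p}+\epsilon^2)$ for $p<n$. Therefore $\max_{p\le n}S_p\le C(1+T\epsilon)\le C$.

Let $S$ be the deterministic bound just obtained. The assumed lower bound on $N$ ensures $5eG\varepsilon_N\le\epsilon$. Work on the event of Corollary 1 with $\varphi_n=\nabla U(\theta_n,\cdot)$. By induction on $n$, we have $\|e_n\|\le\epsilon$ and $\|\eta_n-\mu_n\|_1\le\epsilon$ for all $n<T$.

By (1), $\|\eta_n-\pi_{\theta_n}\|_1\le\epsilon+D_n/2$. The first claim now follows from $\sum_{n<T}E_n^2\le C$, and the second from (11) and (15). $\square$

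### C.3 Proof of Corollary 2

Call an iteration a *refresh* if the reference pair is replaced. For the proof, make every iteration $n\ge T$ a refresh, and let $n_0<n_1<\cdots$ be the refresh times. Whether $n$ is a refresh is known at time $n-1$. The refreshes therefore form an SMC sampler with feedback, in which $\mathcal G_{n_j-1}$ is the information available before generation $j$.

By (13), $d_H(\mu_n,\bar\mu)\le2$ at all times. So this sampler has $a=e^2$, and its entropy production at generation $j$ is at most $2j$.

Suppose that $\|e_p\|\le\epsilon$ for $p<n$. Strong concavity implies the hypothesis of Theorem 3(2), as well as $\ell^\star-\ell(\theta)\ge\frac\lambda2\|\theta-\theta^\star\|^2$. By (11) and the derivation of (15), for $p\le n$,
$$\|\theta_p-\theta^\star\|^2+d_H(\mu_p,\pi_{\theta^\star})^2\le C(e^{-\kappa p}+\epsilon^2).\tag{16}$$
If $\epsilon\le1/C$, there is a deterministic $m\le C$ such that $d_H(\mu_p,\pi_{\theta^\star})<1/2$ for $m\le p\le n$. At most one refresh can occur in that range. So there are at most $m+1$ refreshes up to time $n$.

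Apply Theorem 1 to the first $m+1$ refreshes. With probability at least $1-\delta$, all the corresponding pairs satisfy $\|\bar\eta-\bar\mu\|_1\le C\sqrt\xi$. Apply Lemma 2 at each $n<T$ with $\delta/T$ in place of $\delta$. On the intersection of these events, $\|e_n\|\le C\sqrt\xi$ whenever at most $m+1$ refreshes have occurred. Taking this bound as $\epsilon$, induction on $n$ and (16) complete the proof. $\square$

### C.4 Proof of Proposition 2

We take a union bound over discretised parameter sequences, as in description-length arguments for adaptive data analysis (Dwork et al., 2015).

If $d=d_H(\mu,\mu')$, then $K_{\mu'}\le e^dK_\mu$ entrywise. This is immediate off the diagonal. On the diagonal, laziness gives
$$K_{\mu'}(x,x)\le K_\mu(x,x)+(1-e^{-d})(1-K_\mu(x,x))\le(1+d)K_\mu(x,x).$$

The iterates lie in $\Theta$ within distance $T$ of $\theta_0$. Let $r=1/(6\Lambda T\sqrt N)$, and take an $r$-net of this set with at most $(3T/r)^{d_\theta}$ points. A sequence $\vartheta_{0:n}$ of net points defines deterministic targets by (2) or (3), and hence operators $R_{p,n}^\vartheta$. Keep only the sequences with $R_{p,n}^\vartheta1\le2\Gamma$ for all $p\le n$. For $\varphi^\vartheta$ equal to $1$ or to $\nabla U(\vartheta_n,\cdot)/G$, consider
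$$\sum_{p=0}^n\mathbf 1\{\zeta_{p-1}\le2\}\,\zeta_{p-1}(\nu_p-\eta_{p-1})(R_{p,n}^\vartheta\varphi^\vartheta),$$
where $\zeta,\nu,\eta$ come from the actual run. Revealing the particles one at a time, this is a sum of at most $NT$ martingale differences of norm at most $8\Gamma/N$. There are at most $2T(3T/r)^{Td_\theta}$ such sums. By Lemma 1, for $C_0$ large they all have norm at most $\varepsilon'_N/2$ with probability at least $1-\delta$.

On this event, suppose that $\Gamma_n\le\Gamma$ and that $\zeta_p\le2$ for $p<n$. Choose net points with $\|\vartheta_p-\theta_p\|\le r$. Corresponding targets are within $Gr$ in $d_H$. So the entries of $R_{p,n}^\vartheta$ and $R_{p,n}$ agree up to a factor $e^{3TGr}\le e^{1/(4\sqrt N)}$, and the sequence $\vartheta$ was kept. For $\varphi$ equal to $1$ or to $\nabla U(\theta_n,\cdot)/G$, it follows that
$$\max_x\|R_{p,n}^\vartheta\varphi^\vartheta(x)-R_{p,n}\varphi(x)\|\le\frac{\Gamma}{2\sqrt N}+2\Gamma Lr\le\frac\Gamma{\sqrt N}.$$
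The sum (8) thus has norm at most $\varepsilon'_N/2+4\Gamma T/\sqrt N\le\varepsilon'_N$. The case $\varphi=1$ gives $\zeta_n\le2$, so the argument continues by induction. The first claim follows from (9).

For the second claim, (13) gives $w_p\le e^{\gamma\Lambda}$. If $n<p+t$, then $R_{p,n}1\le e$. Otherwise, bound the first $t$ weights in $R_{p,n}$ by $e^{\gamma\Lambda}$, and replace its first $t$ kernels by $K_{\mu_{p+t-1}}$. This costs a factor of at most $e^{\gamma\Lambda t(t+1)/2}\le e$. Hence
$$R_{p,n}1\le e\,K_{\mu_{p+t-1}}^tR_{p+t,n}1\le eB\,\mu_{p+t-1}(R_{p+t,n}1)=eB.\qquad\square$$

### C.5 Proof of Proposition 3

Here $\nabla U=\theta+\frac12\operatorname{sgn}s$ and $\pi_\theta\propto\exp(|s|+(1-\theta/2)\operatorname{sgn}s)$. Assumption 1 holds with $\Theta=[-\frac12,\frac12]$, $L=G=1$ and $H=d+2$. Since $\ell'(\theta)=-\theta-\frac12\tanh(1-\theta/2)$, we have $\ell''\le-3/4$ and $\theta^\star\in[-0.5,-0.38]$.

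**Weighted particles.** Every target has the form $\mu\propto\exp(b|s|+h\operatorname{sgn}s)$ with $b\in[0,1]$ and $h\in[0,5/4]$. Split it as $\alpha_+\nu_++\alpha_-\nu_-$, where
$$\alpha_\pm\nu_\pm=\mu\,\frac{e^{\pm bs}}{2\cosh bs}.$$
Each $\nu_\pm$ is within distance $4$ in $d_H$ of the product measure proportional to $e^{\pm bs}$, and $\alpha_\pm\ge e^{-4}/2$. The Metropolis chain of that product measure has gap at least $1/(2d)$. Comparing variances and Dirichlet forms shows that $K_{\nu_\pm}$ has gap at least $e^{-4}/(2d)$.

As $\log(1/\min\mu)=O(d)$, Proposition 1 gives $B=4e^4$ after $O(d^2)$ steps. Theorem 3(2) with $\gamma=1/\Lambda$, together with strong concavity, proves the first claim.

**SAEM.** While $|s|\ge3$, whatever the value of $\theta$, a step increases $|s|$ by $2$ with probability $(d-|s|)/(4d)$. It decreases $|s|$ by $2$ with probability $e^{-2}(d+|s|)/(4d)$.

For $3\le|s|\le d/2$, the second probability is less than half the first, so $V=2^{-|s|/2}$ does not increase in conditional mean. For $|s|>d/2$, a step increases $V$ by at most $2^{-d/4}$. Initially $\mathbb EV=O(d^{-1/2})$.

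By optional stopping, a chain reaches $|s|=1$ within $2^{d/5}$ steps with probability $O(d^{-1/2})$. Otherwise it keeps its initial sign, which is uniform. Hence $\mathbb E[\operatorname{sgn}s(X_n^i)]=O(d^{-1/2})$ throughout this period.

Finally, $\theta_n$ is a deterministic convex combination of $0$ and the variables $-\frac12\operatorname{sgn}s(X_p^i)$ for $p<n$. So $\mathbb E\theta_n=O(d^{-1/2})$, and $\mathbb E|\theta_n-\theta^\star|\ge1/3$ for large $d$. $\square$
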